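\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{hopf}{Hopf theorem}
\newcommand{\re}{\operatorname{Re}}

\title{Delayed Repression and Supercritical Hopf Bifurcation:\\ A Proof from Two Harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An institution that punishes on the basis of old information can make a population oscillate. Itkin (2026) modeled this by a delayed replicator equation with a logistic sigmoid response and proved that the interior equilibrium, whenever it exists, loses stability in a supercritical Hopf bifurcation. That proof uses a center manifold calculation completed by computer algebra. We give a short proof of the full result by hand. We take as the unknown the excess repression probability, which has mean zero on every interior periodic orbit. Its first two Fourier harmonics show that the small orbits lie above the critical delay if a certain function has positive Schwarzian derivative. This function is a composition of two logits and affine maps, so the sign is immediate. The only bifurcation result we quote is the general Hopf theorem. No formula for the first Lyapunov coefficient is assumed; its value comes out as a negative multiple of a sum of squares.
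\end{abstract}

\section{Introduction}

Enforcement takes time, and a regulator that acts on an outdated picture of a population may overcorrect. \citet{itkin2026} described this situation by a delayed replicator equation in which the probability of punishment is a logistic sigmoid of the earlier fraction of radical agents. The main mathematical result of that paper (its Proposition~2) concerns the onset of oscillation. For all parameters that admit an interior equilibrium, the Hopf bifurcation at the critical delay is supercritical: small stable cycles appear as the equilibrium loses stability. This paper asks how little calculation is needed to see that.

Two routes to the result are available. Itkin expands the equation in the current and delayed states, computes two center manifold corrections and four normal form coefficients, simplifies by computer, and shows that a resulting quadratic form is positive definite. A shorter route, the shortest we can assemble from the literature, passes to log-odds and applies the theorem of \citet{balazs2020} that feedback with negative Schwarzian derivative gives supercritical bifurcations. The normal form calculation is then inside the cited theorem, whose proof evaluates the general formula of \citet{faria1995}.

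Our proof dispenses with that calculation. The Hopf theorem already supplies the periodic orbits, and they are stable if their delay exceeds the critical one at second order in the amplitude. We read the delay off their Fourier coefficients. This is the classical method of harmonic balance \citep{allwright1977}, made short by the choice of unknown. In terms of the excess repression probability, the delayed term is linear, the constant Fourier coefficient vanishes, and the whole nonlinearity is a single function $h(v)=v+h_2v^2+h_3v^3+\cdots$. Supercriticality then follows from $h_3>h_2^2$, which can be proved without finding $h_2$ or $h_3$.

Section~2 sets up the model and states the result. Section~3 compares the argument with earlier work, and Section~4 concludes. Appendix~\ref{app:proof} contains the complete proof of supercriticality.

\section{Theory: The Delayed Replicator Equation}

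\subsection{Model and interior equilibrium}

Let $x(t)$ be the fraction of radical agents, $a$ their net advantage, $C>0$ the cost of punishment, and $\Delta\ge0$ the delay. The model of \citet{itkin2026} is
\begin{equation}
\dot x(t)=x(t)\bigl(1-x(t)\bigr)\bigl[a-Cp(x(t-\Delta))\bigr],
\label{eq:model}
\end{equation}
with the sigmoid response
\begin{equation}
p(x)=\frac{1}{1+e^{-k(x-x_c)}},\qquad k>0,\quad x_c\in(0,1).
\label{eq:sigmoid}
\end{equation}
An interior equilibrium is a point $x^*\in(0,1)$ with $p(x^*)=a/C$. As $p$ is continuous and strictly increasing, there is at most one, and there is one exactly when $p(0)<a/C<p(1)$. Such parameters are called \emph{admissible}. We write
\[
\rho=\frac aC,\qquad \alpha_0=x^*(1-x^*),\qquad b=C\alpha_0\,p'(x^*),\qquad \Delta_c=\frac{\pi}{2b}.
\]

\subsection{Loss of stability under delay}

The linearization of \eqref{eq:model} at $x^*$ is $\dot u(t)=-b\,u(t-\Delta)$, with characteristic equation
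\begin{equation}
\lambda+be^{-\lambda\Delta}=0.
\label{eq:char}
\end{equation}
Its stability boundary is classical. We include the argument for completeness.

\begin{theorem}[Critical delay]
\label{thm:linear}
Let $p$ be smooth and let $x^*$ be an interior equilibrium with $p'(x^*)>0$. For $0\le\Delta<\Delta_c$, all roots of \eqref{eq:char} have negative real part, so $x^*$ is locally asymptotically stable. At $\Delta=\Delta_c$, the only roots with nonnegative real part are $\pm ib$. They are simple, and the root $\lambda(\Delta)$ through $ib$ satisfies
\[
\re\lambda'(\Delta_c)=\frac{4b^2}{4+\pi^2}>0.
\]
\end{theorem}

\begin{proof}
Let $\Delta\le\Delta_c$ and let $\lambda=\xi+i\eta$ be a root with $\xi\ge0$. Then $|\eta|\le|\lambda|=be^{-\xi\Delta}\le b$, so $|\eta|\Delta\le\pi/2$ and $\xi=-be^{-\xi\Delta}\cos(\eta\Delta)\le0$. Hence $\xi=0$ and $|\eta|\Delta=\pi/2$, which forces $\Delta=\Delta_c$ and $\lambda=\pm ib$. These are indeed roots. At them, the $\lambda$-derivative of the left side of \eqref{eq:char} is $1\pm i\pi/2\ne0$. Implicit differentiation gives $\lambda'(\Delta_c)=b^2/(1+i\pi/2)$.
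\end{proof}

We use the Hopf theorem in the following standard form; see \citet[Chapters~1 and~4]{hassard1981} and \citet[Chapter~X]{diekmann1995}. As usual, the delay becomes an ordinary parameter when time is rescaled by $\Delta$.

\begin{hopf}
Let $x^*$ be an equilibrium of a smooth scalar equation $\dot x(t)=F(x(t),x(t-\Delta))$. Suppose that at $\Delta=\Delta_c>0$ the only characteristic roots with nonnegative real part are a simple pair $\pm ib$, $b>0$, and that $\re\lambda'(\Delta_c)>0$. Then the periodic orbits bifurcating from $(x^*,\Delta_c)$ form one continuous branch, indexed by small $\varepsilon>0$. Their periods $2\pi/\omega$ and delays $\Delta$ are $C^2$ functions of $\varepsilon$ up to $\varepsilon=0$, and, uniformly in $t$,
\begin{equation}
x(t)=x^*+2\varepsilon\cos\omega t+O(\varepsilon^2),\qquad
\omega\to b,\qquad
\Delta=\Delta_c+\mu_2\varepsilon^2+o(\varepsilon^2).
\label{eq:branch}
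\end{equation}
The constant $\mu_2$ and the first Lyapunov coefficient $c_1(0)$ are related by
\begin{equation}
\re c_1(0)=-\mu_2\re\lambda'(\Delta_c).
\label{eq:exchange}
\end{equation}
If $\re c_1(0)<0$, the orbits are orbitally asymptotically stable for small $\varepsilon$.
\end{hopf}

Here $c_1(0)$ is the coefficient in the critical normal form $\dot z=ibz+c_1(0)z|z|^2+\cdots$, scaled as in \citet{itkin2026} so that $x-x^*=z+\bar z+O(|z|^2)$. The theorem gives no information on the sign of $\mu_2$ or of $\re c_1(0)$. That sign is the content of the main result.

\begin{proposition}[Supercriticality; \citealp{itkin2026}]
\label{prop:main}
Let $p$ be the sigmoid \eqref{eq:sigmoid}, with any admissible parameters. Then $\mu_2>0$ and $\re c_1(0)<0$, so the Hopf bifurcation of \eqref{eq:model} at $\Delta_c$ is supercritical. For every $\Delta>\Delta_c$ sufficiently close to $\Delta_c$, the branch contains one periodic orbit, and it is orbitally asymptotically stable. Its amplitude $\frac12(\max x-\min x)$ is continuous in $\Delta$ and asymptotic to $2\sqrt{(\Delta-\Delta_c)/\mu_2}$ as $\Delta\downarrow\Delta_c$.
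\end{proposition}

The proof, in Appendix~\ref{app:proof}, has three steps and a lemma. We (i)~rewrite the equation in the variable $v=p(x)-\rho$; (ii)~compare second and first Fourier coefficients along the branch; and (iii)~take modulus and argument to find that $\mu_2$ is a positive multiple of $\frac{3\pi}{2}h_3-\frac{4(\pi+1)}{5}h_2^2$. The lemma gives $h_3>h_2^2$, which makes this number positive.

\section{Discussion}

\subsection{What the proof reveals about the mechanism}

The delay of a periodic orbit is the product of two quantities: the inverse frequency $1/\omega$ and the phase lag $\omega\Delta$. Equation~\eqref{eq:polar} shows how each changes with the amplitude. The nonlinearity slows the oscillation, which raises the first. The second harmonic can lower the other. The inequality $h_3>h_2^2$ ensures that the slowing dominates. Since this inequality is preserved by composition and by affine changes of variable, the values of $a$, $C$, $k$ and $x_c$ play no part in the sign.

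\subsection{Limitations}

Like the original, Proposition~\ref{prop:main} is local: it concerns small orbits and delays near $\Delta_c$. It does not show that $x^*$ attracts all interior solutions for $\Delta\le\Delta_c$. That would be a case of the generalized Wright conjecture of \citet{liz2003}; see \citet{diaz2025} for the range $b\Delta\le37/24$. We also make no claim about the network simulations of \citet{itkin2026}.

\subsection{Relationship to prior work}

In the variable $y=h(v)$, the model is the Wright-type equation $\dot y(t)=-b\,f(y(t-\Delta))$, where $f(y)=h^{-1}(y)=y+f_2y^2+f_3y^3+\cdots$. Since $h_2=-f_2$ and $h_3=2f_2^2-f_3$, the condition $\Gamma>0$ derived in Step~3 is equivalent to
\[
f_3<\frac{22\pi-8}{15\pi}\,f_2^2 .
\]
This criterion is known. \citet{balazs2020} trace it to \citet{stech1985} and \citet{smith2011}, extend it to all Hopf points, and observe that a negative Schwarzian derivative of $f$ implies it. The use of the Schwarzian to decide the direction is thus their idea, following its use for global stability by \citet{liz2003}. Their derivation computes five coefficients of a four-variable expansion and three values of the linear part, and inserts them into the normal form formula of \citet{faria1995}. Ours replaces both that formula and its evaluation by the cases $n=0,1,2$ of the elementary identity~\eqref{eq:fourier}.

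The other ingredients also have a history. \citet{allwright1977} developed harmonic balance for the Hopf bifurcation, and \citet{wesson2016} applied the related Lindstedt method to delayed replicator equations. Integrating the log-odds over a period is the usual time-average argument of replicator dynamics \citep{hofbauer1998}. For Wright's equation, where $h(v)=\log(1+v)$, a Fourier expansion in the mean-zero variable is used by \citet{vandenberg2018}. Preservation of the sign of the Schwarzian under composition is familiar from interval maps \citep{singer1978}. Our contribution is to recognize the two logits in Itkin's model and to combine these ideas into a direct proof.

\section{Conclusion}

For the logistic sigmoid response and all admissible parameters, supercriticality at the critical delay follows from the general Hopf theorem, two Fourier harmonics, and the Schwarzian derivative of the logit. No adjoint eigenvector, center manifold correction, or discriminant has to be computed.

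\appendix

\section{Proof of Supercriticality}
\label{app:proof}

By Theorem~\ref{thm:linear}, the Hopf theorem applies to \eqref{eq:model} and provides the periodic solutions \eqref{eq:branch}. We show that $\mu_2>0$, following the plan in Table~\ref{tab:plan}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Part & Task & Outcome\\
\midrule
Step 1 & Change the unknown & Fourier identity \eqref{eq:fourier}, mean zero\\
Step 2 & Compare two harmonics & One complex equation \eqref{eq:first}\\
Step 3 & Take modulus and argument & Delay of the orbit \eqref{eq:delay}\\
Lemma~\ref{lem:logit} & Compose two logits & $h_3>h_2^2$\\
\bottomrule
\end{tabular}
\caption{Plan of the proof of Proposition~\ref{prop:main}. Only the lemma uses the form of the sigmoid.}
\label{tab:plan}
\end{table}

\paragraph{Notation.} The logit is $L(s)=\log\frac{s}{1-s}$, so $L'(s)=\frac1{s(1-s)}$. If $g$ has period $2\pi/\omega$, its Fourier coefficient $[g]_n$ is the mean of $g(t)e^{-in\omega t}$. Error terms are uniform in $t$ and therefore pass to Fourier coefficients.

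\medskip
\noindent\textbf{Step 1: The repression probability as the unknown.}
Put $v(t)=p(x(t))-\rho$, and define $h$ near $0$ by
\[
h(v)=\alpha_0\,p'(x^*)\,\bigl[L\bigl(p^{-1}(\rho+v)\bigr)-L(x^*)\bigr]
=v+h_2v^2+h_3v^3+O(v^4).
\]
Equation~\eqref{eq:model} says that $\frac{d}{dt}L(x(t))=-C\,v(t-\Delta)$, that is,
\[
\frac{d}{dt}\,h(v(t))=-b\,v(t-\Delta).
\]
Taking Fourier coefficients gives the exact identity
\begin{equation}
in\omega\,[h(v)]_n=-b\,e^{-in\omega\Delta}\,[v]_n .
\label{eq:fourier}
\end{equation}
In particular, $[v]_0=0$.

\medskip
\noindent\textbf{Step 2: Two harmonics.}
Let $\delta=p'(x^*)\,\varepsilon$ and $q=\delta(e^{i\omega t}+e^{-i\omega t})$. By \eqref{eq:branch}, $v=q+w$ with $w=O(\delta^2)$, so
\[
h(v)=v+h_2(q^2+2qw)+h_3q^3+O(\delta^4).
\]
Here $[q^2]_2=\delta^2$, $[q^2]_1=0$ and $[q^3]_1=3\delta^3$. Also $[qw]_1=\delta([w]_0+[w]_2)=\delta[v]_2$, because $[w]_0=[v]_0=0$ and $[w]_2=[v]_2$. Therefore
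\begin{align*}
[h(v)]_2&=[v]_2+h_2\delta^2+O(\delta^3),\\
[h(v)]_1&=[v]_1+2h_2\delta\,[v]_2+3h_3\delta^3+O(\delta^4).
\end{align*}
Since $\omega\to b$ and $\omega\Delta\to\pi/2$, the case $n=2$ of \eqref{eq:fourier} reads $[h(v)]_2=(-\frac i2+o(1))[v]_2$. Hence
\[
[v]_2=-\frac{h_2\delta^2}{1+i/2}+o(\delta^2)=-\frac{4-2i}{5}\,h_2\delta^2+o(\delta^2).
\]
As $[v]_1=\delta+O(\delta^2)$, the case $n=1$ now gives
\begin{equation}
\frac b\omega\,e^{i(\pi/2-\omega\Delta)}
=\frac{[h(v)]_1}{[v]_1}
=1+\Bigl(3h_3-\frac{8-4i}{5}\,h_2^2\Bigr)\delta^2+o(\delta^2).
\label{eq:first}
\end{equation}

\medskip
\noindent\textbf{Step 3: The delay of the orbit.}
Take the modulus and the argument in \eqref{eq:first}, recalling that $\pi/2-\omega\Delta\to0$:
\begin{equation}
\frac b\omega=1+\Bigl(3h_3-\frac85h_2^2\Bigr)\delta^2+o(\delta^2),
\qquad
\omega\Delta=\frac\pi2-\frac45h_2^2\,\delta^2+o(\delta^2).
\label{eq:polar}
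\end{equation}
Multiplying the two eliminates $\omega$:
\begin{equation}
b\Delta=\frac\pi2+\Gamma\delta^2+o(\delta^2),
\qquad
\Gamma=\frac{3\pi}{2}\,h_3-\frac{4(\pi+1)}{5}\,h_2^2 .
\label{eq:delay}
\end{equation}
Thus $\mu_2=\Gamma\,p'(x^*)^2/b$. Because $\frac{3\pi}2>4>\frac{4(\pi+1)}5$, the next lemma gives $\Gamma>0$.

\begin{lemma}[Two logits]
\label{lem:logit}
For the sigmoid \eqref{eq:sigmoid} with admissible parameters, $h_3>h_2^2$.
\end{lemma}

\begin{proof}
The Schwarzian derivative $Sg=(g''/g')'-\frac12(g''/g')^2$ vanishes on nonconstant affine maps and obeys the chain rule $S(f\circ g)=(Sf\circ g)\,(g')^2+Sg$. From $L''/L'=\frac1{1-s}-\frac1s$ we get
\[
SL(s)=\frac1{(1-s)^2}+\frac1{s^2}-\frac12\Bigl(\frac1{1-s}-\frac1s\Bigr)^2=\frac{1}{2s^2(1-s)^2}>0 .
\]
Since $p^{-1}=x_c+L/k$, the function $h$ is a composition of two logits and affine maps. By the chain rule, $6(h_3-h_2^2)=Sh(0)>0$.
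\end{proof}

\noindent\textbf{End of the proof.}
We have shown that $\mu_2>0$. By \eqref{eq:exchange} and Theorem~\ref{thm:linear}, $\re c_1(0)<0$, so the orbits are orbitally asymptotically stable. The $C^2$ function $\Delta(\varepsilon)$ has $\Delta'(0)=0$ and $\Delta''(0)=2\mu_2>0$. It therefore has a continuous increasing inverse for small $\varepsilon\ge0$, with $\varepsilon\sim\sqrt{(\Delta-\Delta_c)/\mu_2}$. The amplitude is continuous along the branch and equals $2\varepsilon+O(\varepsilon^2)$ by \eqref{eq:branch}. This proves Proposition~\ref{prop:main}.\qed

\paragraph{Closed form and cross-check.}
The value of the Lyapunov coefficient was not needed above, but it is now easy to obtain. With $p'(x^*)=k\rho(1-\rho)$, the chain rules for $h''/h'$ and for $Sh$ give
\[
2\alpha_0\,p'(x^*)\,h_2=2x^*-1+k\alpha_0(2\rho-1),
\qquad
12\alpha_0^2\,p'(x^*)^2\,(h_3-h_2^2)=1+k^2\alpha_0^2 .
\]
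Writing $\Gamma=\frac{3\pi}2(h_3-h_2^2)+\frac{7\pi-8}{10}h_2^2$, we find
\[
\mu_2=\frac{\mathcal B}{20\,b\,\alpha_0^2},
\qquad
\re c_1(0)=-\frac{b\,\mathcal B}{5(4+\pi^2)\,\alpha_0^2},
\]
where
\[
\mathcal B=\frac{5\pi}{2}\bigl(1+k^2\alpha_0^2\bigr)
+\frac{7\pi-8}{2}\bigl(2x^*-1+k\alpha_0(2\rho-1)\bigr)^2 .
\]
Expanding with $1=(1-2x^*)^2+4\alpha_0$ shows that this sum of squares is the quantity $\mathcal B$ in Appendix~A of \citet{itkin2026}. At $(a,C,k,x_c)=(2,5,10,0.5)$ it gives $\mathcal B\approx58.63$, $\mu_2\approx15.95$ and $\re c_1(0)\approx-40.85$. The last two values agree with those reported there.

\end{document}
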